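# The Transport Cost Prevents Mode Collapse at Calibrated Equilibria of OT-based Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminator with $p$ parameters cannot tell the data from roughly $p$ memorized samples, so ordinary GAN objectives have collapsed approximate equilibria. Experiments suggest that a quadratic transport cost counteracts collapse. We determine how much diversity this cost protects. The prior is standard Gaussian, and the data distribution is arbitrary on a compact set of diameter $D$ in $\mathbb R^d$. The potential (discriminator) need not approximate the Kantorovich potential.

We measure collapse by the excess mass that the generator puts on sets of small Gaussian width. Up to an additive $O(D\sqrt{\log(d+1)})$, collapse is at most the sum of two errors. One is the generator's suboptimality against the current potential. The other is a calibration error, which compares a single scalar score on real and generated samples. The bound is attained, up to the same additive order, for every pair of distributions.

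Given optimization oracles for both players, a greedy form of scheduled unbalanced OT training makes both errors small with polynomially many rounds and samples. For any distribution on $m$-bit strings, represented in a suitable binary code, the resulting generator fools the discriminators and loses only $O(\sqrt{m\log m})$ of the data's entropy.

## 1 Introduction

Optimal Transport (OT) enters adversarial generative modeling in two ways. WGAN uses it as a loss between generated and real samples. OTM (Rout et al., 2022) and its unbalanced version UOTM (Choi et al., 2023) instead charge the generator a cost $c(x,y)=\tau\|x-y\|^2$ for sending the noise $x$ to the output $y$. Choi et al. (2024) put these models in one framework and introduced the scheduled version UOTM-SD. Their central empirical finding is that the cost mitigates mode collapse. On CIFAR-10 it raises the recall of UOTM from 0.13 to 0.62, and collapse returns when $\tau$ is too small.

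Consistency results do not explain this finding. With a perfect discriminator, the models with and without the cost both recover the data. With a discriminator of bounded capacity, the model without the cost has collapsed approximate equilibria (Arora et al., 2017), and adding an encoder does not repair the objective (Arora, Risteski & Zhang, 2017). The question is therefore whether the cost protects diversity *when the discriminator is too weak to identify the data*.

We answer this question for a Gaussian prior. The cost forces the potential to record the diversity of the generator. After normalization, each sublevel set $\{\psi\le t\}$ of the potential's score $\psi$ has Gaussian width at most $t$. Conversely, if a near-optimal generator often visits a narrow set, then $\psi$ is small on most of those visits. A collapse anywhere in $\mathbb R^d$ is thus visible in the histogram of one number. Our contributions are as follows:

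- **Characterization.** Collapse equals the least possible sum of the generator error and the calibration error, up to $O(D\sqrt{\log(d+1)})$ (Theorem 3.2).
- **Two refinements.** Calibrating a localized score excludes near-duplicates, with dimension-free constants (Theorem 3.4). Global optimality of the generator can be replaced by stability under two explicit modifications, relative to a reference generator of the data (Theorem 3.5).
- **Coverage.** For outputs on a sphere and an exactly optimal generator, the semi-dual gap bounds a smoothed forward KL divergence (Theorem 3.6).
- **Training.** Given optimization oracles, a greedy form of UOTM-SD reaches a calibrated pair for every data distribution on the output set (Theorem 4.1).

**Notations.** The prior is $\mu=\mathcal N(0,I_d)$, and $X\sim\mu$. The output set $\mathcal Y\subset\{\|y\|\le R\}$ is compact with diameter $D>0$. The data distribution $\nu$ is any probability measure on $\mathcal Y$. A generator is a measurable map $T(x,z)\in\mathcal Y$, where $z$ is independent auxiliary noise. We write $Y=T(X,Z)$ and denote its law by $\rho$. Potentials $v$ are continuous on $\mathcal Y$, and $v^c(x)=\min_y[c(x,y)-v(y)]$.

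The Gaussian width of a nonempty compact set is $w(A)=\mathbb E\max_{y\in A}\langle X,y\rangle$. We put
$$W=w(\mathcal Y)\le D\sqrt d,\qquad E=d+R^2,\qquad \Delta=D\Big(1+\sqrt{2\log(1+W/D)}\Big).$$
Logarithms are natural and $C$ denotes universal constants. All proofs are in Appendix A.

## 2 Background and Related Works

**OT-based GANs.** In the framework of Choi et al. (2024), without the gradient regularizer, the generator minimizes $\mathbb E[c(X,Y)-v(Y)]$ and the potential minimizes
$$\mathcal L_\alpha(v,T)=\mathbb E\,g_{1,\alpha}\big(v(Y)-c(X,Y)\big)+\int g_{2,\alpha}(-v)\,d\nu,\qquad g_{i,\alpha}(s)=\alpha g_i(s/\alpha).$$
UOTM is the case $\alpha=1$. OTM is the case $\alpha=\infty$, with $g_{i,\infty}=\mathrm{Id}$. UOTM-SD increases $\alpha$ during training. We assume
$$g_i\in C^2,\quad g_i(0)=0,\quad g_i'(0)=1,\quad 0\le g_i'\le2,\quad 0\le g_i''\le1.$$
This includes their default softplus function, but not the exponential.

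The semi-dual loss $\mathcal L_\alpha(v)$ is obtained by replacing $v(Y)-c(X,Y)$ with $-v^c(X)$. It is non-increasing in $\alpha$, by convexity of $g_i$. Monotonicity of $g_1$ and weak duality give
$$\mathcal L_\alpha(v,T)\le\mathcal L_\alpha(v),\qquad \mathcal L_\alpha(v)\ge\mathcal L_\infty(v)\ge-\tau\mathcal W_2^2(\mu,\nu)\ge-\tau E.\tag{1}$$

**Weak discriminators.** Arora et al. (2017) showed that the uniform law on $\tilde O(p/\varepsilon^2)$ data samples fools, within $\varepsilon$, a bounded class with $p$ Lipschitz parameters. Without the cost, every generator is a best response to a constant potential. This gives a collapsed approximate equilibrium even when the generator is unrestricted. Bai et al. (2019) avoid the obstruction for structured families of distributions by designing a discriminator class for each family. We assume no structure on $\nu$.

**Guarantees for OT maps.** Error bounds for semi-dual methods control the distance to the OT map through a duality gap or an approximation error (Makkuva et al., 2020; Hütter & Rigollet, 2021; Rout et al., 2022; Vacher & Vialard, 2022). Chu et al. (2026) study recovery of the map under noise annealing. These results concern the regime in which the transport problem is nearly solved. Our diversity bounds allow the duality gap to be large.

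**Entropy and perturbations.** Maximizing entropy subject to fooling a class of tests is a classical route to diversity. Related results appear in Trevisan et al. (2009) and, for GANs, in Dai et al. (2017). Testing a predictor on its own level sets is the idea behind multicalibration (Hébert-Johnson et al., 2018), which Hu & Vadhan (2025) connect to pseudoentropy. We borrow that idea and its greedy update.

The best response to a potential is a perturb-and-MAP sampler (Papandreou & Yuille, 2011). T. Hazan et al. (2019) give entropy upper bounds for such samplers. The maximal correlation
$$\mathrm{Cor}(\lambda)=\max\{\mathbb E\langle X,Y'\rangle:\ Y'\sim\lambda\}$$
is Fernique's functional, which Liu (2025) shows to be comparable to a rate–distortion integral. Our proofs use standard tools for Gaussian suprema (Talagrand, 2021). To our knowledge, their consequences below for adversarial equilibria are new.

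## 3 Analyzing Mode Collapse in OT-based GANs

We first define collapse and the two equilibrium errors (Sec 3.1). We then compare them (Sec 3.2) and study coverage of the data (Sec 3.3).

### 3.1 A Framework for Collapse and Equilibrium

**Measuring collapse.** For a law $\lambda$ on $\mathcal Y$ and $t\ge0$, define
$$F_\lambda(t)=\sup\{\lambda(A):A\subset\mathcal Y\text{ compact},\ w(A)\le t\},\qquad \mathrm{Col}(\rho\,|\,\nu)=\int_0^W\big(F_\rho(t)-F_\nu(t)\big)_+dt.$$
Small width covers several forms of collapse. A union of $M$ balls of radius $r$ centered in $\mathcal Y$ has width at most $D\sqrt{\log M}+r\sqrt d$. A subset of $\mathcal Y$ in a $k$-dimensional affine subspace has width at most $D\sqrt k$. Since $F_\rho$ and $F_\nu$ are non-decreasing, every compact $A\subset\mathcal Y$ and every $s>0$ satisfy
$$\rho(A)\le F_\nu\big(w(A)+s\big)+\mathrm{Col}(\rho\,|\,\nu)/s.\tag{2}$$
So when $\mathrm{Col}$ is small, the generator can concentrate on a narrow set only if the data concentrate on a set that is almost as narrow.

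**Equilibrium errors.** Write $v(y)=\tau\|y\|^2-2\tau\psi(y)$ and call $\psi$ the *score*. Put
$$u(x,y)=\langle x,y\rangle-\psi(y),\qquad \psi^*(x)=\max_{y\in\mathcal Y}u(x,y).$$
Then $c(x,y)-v(y)=\tau\|x\|^2-2\tau u(x,y)$. Let $\mathcal H$ be the class of non-decreasing 1-Lipschitz functions $\eta:\mathbb R\to[0,W]$. Define
$$\varepsilon_T=\mathbb E[\psi^*(X)-u(X,Y)],\qquad \mathrm{Cal}(f)=\sup_{\eta\in\mathcal H}\int\eta(f)\,d(\nu-\rho),\qquad \varepsilon_v=\mathrm{Cal}(\psi).$$

The generator can lower its loss by exactly $2\tau\varepsilon_T$. In OTM, $2\tau\varepsilon_v$ is the most that the potential can gain by replacing $\psi$ with $\psi-\eta(\psi)$. This change only reshapes its scalar output. In particular, suppose $\psi$ is any network, however weak, followed by a freely trainable function of one variable. Then $\varepsilon_v=0$ whenever the OTM loss is stationary in that last function.

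We call $(T,v)$ a *calibrated equilibrium* when both errors are small. The same interpretation applies to the unbalanced models for large $\alpha$. Define
$$\mathrm{Adv}_\alpha(h)=-\tfrac{d}{ds}\Big|_{s=0}\mathcal L_\alpha(v+sh,T)=\int\omega_2h\,d\nu-\mathbb E[\omega_1h(Y)],$$
with sample weights $\omega_1=g_{1,\alpha}'(v(Y)-c(X,Y))$ and $\omega_2=g_{2,\alpha}'(-v)$.

**Lemma 3.1.** *If $\mathcal L_\alpha(v,T)\le0$, then for every bounded measurable $h$,*
$$\Big|\mathrm{Adv}_\alpha(h)-\int h\,d(\nu-\rho)\Big|\le2\|h\|_\infty\sqrt{\tau(E+2\varepsilon_T)/\alpha}.$$

### 3.2 Effect of the Cost on Diversity

The cost rewards the correlation $\mathbb E\langle X,Y\rangle$, and a generator with few outputs has small correlation. This observation controls only an average. It does not exclude that half of all samples are one image. The following results control every part of the generated distribution.

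#### 3.2.1 A Characterization of Collapse

**Theorem 3.2.** *Let $\tau>0$ and let $\nu$ be any law on $\mathcal Y$.*

*(a) Every generator $T$ and every potential $v$ satisfy*
$$\mathrm{Col}(\rho\,|\,\nu)\le\varepsilon_T+\varepsilon_v+\Delta.$$

*(b) For every law $\rho$ on $\mathcal Y$, there are a generator with law $\rho$ and a potential such that*
$$\varepsilon_T+\varepsilon_v\le\mathrm{Col}(\rho\,|\,\nu)+4\Delta.$$

Part (a) makes no assumption on the convexity, smoothness or capacity of the potential. Part (b) shows that Gaussian width is the right notion here: up to $O(\Delta)$, the two equilibrium conditions impose no other restriction on $\rho$.

For scale, take $\mathcal Y=[-1,1]^d$, so that $W\asymp d$ and $\Delta=O(\sqrt{d\log d})$. Suppose $F_\nu(bd)=o(1)$ for a constant $b>0$, and both errors are $o(d)$. Then (2) shows that every set of $e^{o(d)}$ images receives generated mass $o(1)$. This remains true after enlarging the set by all perturbations of norm $o(\sqrt d)$.

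**Dependence on $\tau$.** Suppose neither OTM player can gain more than $\delta$ through the deviations of Sec 3.1. Then $\mathrm{Col}\le\delta/\tau+\Delta$. Conversely, any law with $\mathrm{Col}\le\delta/(2\tau)-4\Delta$ occurs in such a pair. At a fixed optimization tolerance, the permitted collapse therefore scales as $1/\tau$. This is consistent with the collapse at small $\tau$ reported by Choi et al. (2024).

When the outputs are nearly equidistant, width counts points, and the constant one in (a) preserves Shannon entropy to leading order.

**Corollary 3.3.** *Let $\mathcal Y$ be finite with all pairwise distances in $[(1-\kappa)D,D]$, where $0\le\kappa<1$. Put $\ell=\log|\mathcal Y|$. Then*
$$H(\rho)\ge H(\nu)-2\kappa\ell-C\sqrt\ell\;\frac{\varepsilon_T+\varepsilon_v+\Delta}{D}.$$

#### 3.2.2 Near-duplicates

Small balls can have large width in high dimension. If the data have low entropy, Theorem 3.2 may therefore allow a generator that adds noise to a few images. A localized score removes this possibility. For $a\in\mathcal Y$ and $r>0$, define
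$$\varphi_a(x)=\max_{y\in\mathcal Y,\ \|y-a\|\le r}u(x,y),\qquad \psi^{[r]}(y)=\inf_{a\in\mathcal Y}\Big[-\mathbb E\varphi_a(X)+\frac Wr\big(\|y-a\|-r\big)_+\Big],$$
and put $\psi^{[0]}=\psi$. Evaluating $\psi^{[r]}$ requires an optimization. However, the map $\psi\mapsto\psi^{[r]}$ has no trainable parameters and does not increase sup-norm distances. It does not increase covering numbers, so these scores are still weak discriminators in the sense of Arora et al. (2017).

**Theorem 3.4.** *There is a universal $c_1>0$ with the following property. Suppose every closed ball of radius $\sigma>0$ has $\nu$-mass at most $1/N$, where $N>1$. Let $0\le r\le c_1\sigma$. Then for every pair $(T,v)$, every union $A$ of $M$ closed balls of radius $r$ centered in $\mathcal Y$ satisfies*
$$\rho(A)\le\frac1{\sqrt N}+\frac{D\sqrt{2\log(M+1)}+\varepsilon_T+\mathrm{Cal}(\psi^{[r]})}{c_1\sigma\sqrt{\log N}}.$$

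The constants do not depend on the dimension. If $\sigma\asymp D$ and both errors are $o(D\sqrt{\log N})$, then any $N^{o(1)}$ clusters of radius $c_1\sigma$ receive vanishing mass.

#### 3.2.3 Generators of Bounded Capacity

The error $\varepsilon_T$ compares $T$ with all measurable maps. Two comparisons suffice. For a generator $T'$ with its own independent noise, define
$$\mathrm{gain}(T')=\mathbb E\big[u(X,T'(X,Z'))-u(X,Y)\big]_+.$$
Running both generators and keeping the better output lowers the generator loss by $2\tau\,\mathrm{gain}(T')$. Let $T^{(k)}$ run $T$ on the input $x\cos\frac\pi{2k}+X'\sin\frac\pi{2k}$, where $X'\sim\mu$ is fresh noise.

**Theorem 3.5.** *Let $G$ be any generator with law $\nu$. Fix $y_0\in\mathcal Y$ and put $F_G(t)=\mathbb P(\langle X,G(X,Z')-y_0\rangle\le t)$. For every pair $(T,v)$ and every integer $k\ge1$,*
$$\int_0^W(F_\rho-F_G)_+\,dt\le\mathrm{gain}(G)+2k\,\mathrm{gain}(T^{(k)})+\frac{3W}k+\varepsilon_v+3\Delta.$$
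*If $G$ is the OT map from $\mu$ to $\nu$, the right-hand side also bounds $\mathrm{Col}(\rho\,|\,\nu)$.*

Each competing generator uses only two generator evaluations and two evaluations of $v$.

The reference $G$ need not be the OT map. For example, let $\mathcal Y=\{\pm1\}^d$, and suppose the next-bit probabilities of $\nu$ lie in $[b,1-b]$ with $b>0$. Let $G$ be the autoregressive sampler that obtains bit $i$ by thresholding $X_i$, and let $\mathcal E$ be the right-hand side above. Then
$$|A|\le e^{b^2d/8}\quad\Longrightarrow\quad\rho(A)\le\frac{2(\mathcal E+\sqrt d)}{bd}.\tag{3}$$

### 3.3 Additional Advantage of the Cost: Mode Coverage

A diverse generator can still give too little weight to parts of the data. Maximum likelihood penalizes this through the forward KL divergence. The semi-dual loss has a similar effect. Define
$$\mathrm{Gap}(v)=\frac{\mathcal L_\infty(v)+\tau\mathcal W_2^2(\mu,\nu)}{2\tau}=\mathbb E\psi^*(X)+\int\psi\,d\nu-\mathrm{Cor}(\nu)\ge0.$$
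By (1), replacing $\mathcal L_\infty$ with any $\mathcal L_\alpha$ gives an upper bound on this gap.

**Theorem 3.6.** *Suppose $\mathcal Y\subset\{\|y\|=R\}$ and $\varepsilon_T=0$. For every $\sigma>0$ there is a law $\nu'$ with $\mathcal W_2(\nu',\nu)\le\sigma$ and*
$$\mathrm{KL}(\nu'\,\|\,\rho)\le\frac{2\,\mathrm{Cor}(\nu)\,\mathrm{Gap}(v)}{\sigma^2}+\frac{2R^2\,\mathrm{Gap}(v)^2}{\sigma^4}.$$
*If moreover $\int\psi\,d\rho=\int\psi\,d\nu$, then $\mathrm{Gap}(v)=\mathrm{Cor}(\rho)-\mathrm{Cor}(\nu)$.*

The sphere condition holds for sign vectors and for sequences of one-hot tokens. The last hypothesis is stationarity of the OTM loss under rescaling of $\psi$. Under it, the generator can miss part of the data only by being more dispersed than the data.

For example, let $\nu$ be uniform on a binary linear code $S\subset\{\pm1\}^d$. By symmetry, the maximizer of $\langle X,\cdot\rangle$ over $S$ is uniform, so $\mathrm{Cor}(\nu)=w(S)$. If the generator outputs only codewords, then $\mathrm{Cor}(\rho)\le w(S)$. The gap is then zero and $\rho=\nu$. In this case perfect precision implies perfect recall.

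## 4 Towards Training without Collapse

**Motivation.** It remains to show that calibrated equilibria exist and can be found from few samples. Two facts make this possible. The cost makes the semi-dual loss smooth along Lipschitz directions, even when the best response is discontinuous. Also, increasing $\alpha$ can only lower the loss, so an increasing schedule never undoes progress.

**Method.** Let $\mathcal F=-\mathcal F$ be a class of 1-Lipschitz discriminators $\mathcal Y\to[-D,D]$. Fix $\varepsilon\in(0,D]$, and let $\mathcal N$ be the sup-norm covering number of $\mathcal F$ at radius $\varepsilon/64$. For a class with $p$ bounded Lipschitz parameters, $\log\mathcal N=\tilde O(p)$. Set
$$B=\max(W,D),\qquad L=1+R+\frac{2E}\varepsilon,\qquad \beta=\frac{\varepsilon}{16(B^2+L^2B)},\qquad K=\frac{2E}{\beta\varepsilon}.$$
Take any non-decreasing schedule with $\alpha_0\ge\tau$ that reaches $4\tau B^2(E+2\varepsilon)/\varepsilon^2$ by some round $k_*$. Linear, cosine and step schedules are all allowed.

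> **Algorithm 1: Greedy UOTM-SD.** Start from $v_0=0$. For $k=0,1,2,\dots$:
>
> 1. Obtain a generator $T_k$ with $\varepsilon_T\le\beta\varepsilon/32$ against $v_k$.
> 2. Draw $n$ fresh real samples and $n$ fresh generated samples. Let $\widehat{\mathrm{Adv}}$ be the empirical version of $\mathrm{Adv}_{\alpha_k}$.
> 3. If some $h\in\mathcal F\cup\{\eta\circ\psi_k:\eta\in\mathcal H\}$ has $\widehat{\mathrm{Adv}}(h)>3\varepsilon/4$, set $v_{k+1}=v_k+2\tau\beta h$.
> 4. Otherwise, return $(T_k,v_k)$ if $k\ge k_*$, and set $v_{k+1}=v_k$ if $k<k_*$.

Step 1 and the search over $\mathcal F$ are oracle calls. The search over $\mathcal H$ is a linear program in $2n$ variables and has a piecewise linear solution. The potential is thus a residual network with one block per update.

**Convergence.**

**Theorem 4.1.** *Let $\nu$ be any law on $\mathcal Y$, let $\delta\in(0,1)$, and let*
$$n\ge C\,\frac{B^2}{\varepsilon^2}\Big(\log\mathcal N+\frac{LB}\varepsilon+\log\frac{k_*+K+1}\delta\Big).$$
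*With probability at least $1-\delta$, Algorithm 1 stops within $k_*+K+1$ rounds, and its output satisfies $\varepsilon_T\le\varepsilon$, $\varepsilon_v\le2\varepsilon$, and*
$$\sup_{f\in\mathcal F}\Big|\int f\,d(\rho-\nu)\Big|\le2\varepsilon,\qquad \mathrm{Col}(\rho\,|\,\nu)\le\Delta+3\varepsilon.$$

The numbers of rounds and samples are polynomial in $d$, $R$, $1/\varepsilon$, $\log\mathcal N$, $k_*$ and $\log(1/\delta)$. The guarantee concerns the last generator and the population distribution, which may have exponentially many modes. Appendix A also shows how to obtain the localized calibration used in Theorem 3.4.

**Bit strings.** By Hoeffding's inequality, a random linear code embeds $\{0,1\}^m$ in $\{\pm1\}^d$, with $d=O(m^2)$, so that Corollary 3.3 applies with $\kappa=m^{-1/2}$. Take its image as $\mathcal Y$. Every discriminator with values in $[-1,1]$ is then 1-Lipschitz. Hence, for any distribution on $m$-bit strings and any class of such discriminators, Algorithm 1 returns with high probability a generator that fools the class and satisfies
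$$H(\rho)\ge H(\nu)-O\big(\sqrt{m\log m}\big).$$
By comparison, the equilibria of Arora et al. (2017) have entropy only $\log\tilde O(p/\varepsilon^2)$.

## 5 Conclusion

With a Gaussian prior, the quadratic cost turns a one-dimensional calibration condition into a guarantee against collapse on every set of small Gaussian width. The guarantee holds for arbitrary compactly supported data and weak potentials, and it has a matching converse.

There are several limitations. Theorem 4.1 counts oracle calls, which may be computationally hard, and we do not analyze gradient descent on finite networks. We do not prove that generators of polynomial size always meet the conditions of Theorem 3.5. Theorem 3.2 is informative only for widths well above $\Delta$, so it does not explain experiments with a few modes in the plane. Finally, diversity does not imply closeness to the data, which no discriminator class of bounded capacity can enforce in general.

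## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. COLT, 2019.
- S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.
- S. Arora, A. Risteski and Y. Zhang. Theoretical limitations of encoder-decoder GAN architectures. arXiv:1711.02651, 2017.
- Y. Bai, T. Ma and A. Risteski. Approximability of discriminators implies diversity in GANs. ICLR, 2019.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- J. Choi, J. Choi and M. Kang. Generative modeling through the semi-dual formulation of unbalanced optimal transport. NeurIPS, 2023.
- J. Choi, J. Choi and M. Kang. Analyzing and improving optimal-transport-based adversarial networks. ICLR, 2024.
- R. Chu, J. Choi and D. Kwon. Rate-optimal noise annealing in semi-dual neural optimal transport. arXiv:2602.04110, 2026.
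- Z. Dai, A. Almahairi, P. Bachman, E. Hovy and A. Courville. Calibrating energy-based generative adversarial networks. ICLR, 2017.
- E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207, current version.
- T. Hazan, F. Orabona, A. Sarwate, S. Maji and T. Jaakkola. High dimensional inference with random maximum a-posteriori perturbations. IEEE Trans. Inf. Theory, 2019.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
- L. Hu and S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. 2025.
- J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. Ann. Statist., 2021.
- J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
- A. Makkuva, A. Taghvaei, S. Oh and J. Lee. Optimal transport mapping via input convex neural networks. ICML, 2020.
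- G. Papandreou and A. Yuille. Perturb-and-MAP random fields. ICCV, 2011.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.
- L. Rout, A. Korotin and E. Burnaev. Generative modeling with optimal transport maps. ICLR, 2022.
- A. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
- A. Vacher and F.-X. Vialard. Stability and upper bounds for statistical estimation of unbalanced transport potentials. arXiv:2203.09143, 2022.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Proofs

**Notations and standard facts.** We use the following results (Boucheron et al., 2013; Adler & Taylor, 2007, Theorem 2.2.3; Villani, 2009, Theorems 5.10 and 9.4).

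- **(G1)** If $\xi$ is $l$-Lipschitz and $\mathbb E\xi(X)=0$, then $\mathbb P(\xi>s)\le e^{-s^2/2l^2}$ for $s\ge0$, and $\mathbb E\xi_+\le l/2$. The maximum of $n$ such functions has mean at most $l\sqrt{2\log n}$.
- **(G2)** Let two continuous Gaussian processes on a compact set have the same mean function. If the increments of the first have no larger variance, then its expected maximum is no larger.
- **(G3)** Let $e_n$ be the expected maximum of $n$ independent standard Gaussians. By (G2), $n$ points with distances in $[\sigma,\sigma']$ have width in $[\sigma e_n/\sqrt2,\ \sigma'e_n/\sqrt2]$. For universal $c_0\in(0,1]$ and $C_0>0$,
$$\max\big(c_0\sqrt{2\log n},\ \sqrt{2\log n}-C_0\big)\le e_n\le\sqrt{2\log n}.$$
- **(OT)** For a law $\lambda$ on $\mathcal Y$, $\mathrm{Cor}(\lambda)$ is attained by a map $G_\lambda$ that is the gradient of a finite convex function. For each $\delta>0$ there is a continuous $\psi_\lambda$ with $\mathbb E\psi_\lambda^*(X)=0$ and $\int\psi_\lambda\,d\lambda\le\mathrm{Cor}(\lambda)+\delta$.

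Each conjugate $\psi^*$ is convex and Lipschitz. For almost every $x$, the maximizer of $u(x,\cdot)$ is unique and equals $\nabla\psi^*(x)\in\mathcal Y$. The same holds for maxima over compact subsets of $\mathcal Y$. The difference of two such functions is therefore $D$-Lipschitz.

Adding a constant to $\psi$ changes none of $\varepsilon_T$, $\varepsilon_v$, $\mathrm{Cal}(\psi^{[r]})$ or the gains. We call $\psi$ *normalized* if $\mathbb E\psi^*(X)=0$. Taking expectations in $\psi(y)\ge\langle X,y\rangle-\psi^*(X)$ shows that a normalized score is non-negative.

For non-decreasing functions $F,F'$, put $\mathsf d(F,F')=\int_0^W(F-F')_+\,dt$. This satisfies the triangle inequality, and $\mathrm{Col}(\rho\,|\,\nu)=\mathsf d(F_\rho,F_\nu)$. A real random variable inside $\mathsf d$ stands for its distribution function. Since $\mathbb P(U\le t)-\mathbb P(U'\le t)\le\mathbb P(U\le t<U')$, we have
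$$\mathsf d(U,U')\le\mathbb E(U'-U)_+.\tag{4}$$

Let $Y_\nu\sim\nu$. Put $J=\{t\in[0,W]:\rho(\psi\le t)>\nu(\psi\le t)\}$, and let $\eta(s)$ be the length of $J\cap(-\infty,s)$. Then $\eta\in\mathcal H$, and Fubini's theorem gives
$$\mathsf d\big(\psi(Y),\psi(Y_\nu)\big)=\int\eta(\psi)\,d(\nu-\rho)\le\varepsilon_v.\tag{5}$$
If $0\le\psi\le W$, equality holds in (5). Indeed, every $\eta\in\mathcal H$ then satisfies
$$\int\eta(\psi)\,d(\nu-\rho)=\int_0^W\eta'(t)\,[\rho(\psi\le t)-\nu(\psi\le t)]\,dt,\qquad 0\le\eta'\le1.$$

### A.1 The score and Gaussian width

**Lemma A.1.** *If $\psi$ is normalized, then $\lambda(\psi\le t)\le F_\lambda(t)$ for every law $\lambda$ on $\mathcal Y$ and every $t\ge0$.*

*Proof.* If the compact set $\{\psi\le t\}$ is nonempty, its points satisfy $\langle X,y\rangle\le\psi^*(X)+t$. Its width is therefore at most $t$. ∎

**Lemma A.2.** *Let $\varphi$ be Lipschitz, with $\nabla\varphi\in\mathcal Y$ almost everywhere and $\mathbb E\varphi(X)=0$. Let $Y'\in\mathcal Y$ have law $\lambda$ and be coupled with $X$ in any way. Then $U=\langle X,Y'\rangle-\varphi(X)$ satisfies $\mathsf d(F_\lambda,U)\le\Delta$.*

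*Proof.* Let $A\subset\mathcal Y$ be compact with $w(A)\le t$. The function
$$\xi(x)=\max_{y\in A}\langle x,y\rangle-\varphi(x)-w(A)$$
is centered and $D$-Lipschitz. On the event $Y'\in A$ we have $U\le t+\xi(X)$. By (G1), $\lambda(A)\le\mathbb P(U\le t+s)+e^{-s^2/2D^2}$. Take the supremum over $A$ and integrate in $t$:
$$\mathsf d(F_\lambda,U)\le\int_0^W\mathbb P(t<U\le t+s)\,dt+We^{-s^2/2D^2}\le s+We^{-s^2/2D^2}.$$
Now choose $s=D\sqrt{2\log(1+W/D)}$. ∎

### A.2 Proof of Lemma 3.1

The function $q(s)=g_i(s)-s$ is non-negative and has $q''\le1$. Thus $0\le q(s-q'(s))\le q(s)-q'(s)^2/2$. After rescaling,
$$(g_{i,\alpha}'(s)-1)^2\le\frac2\alpha\big(g_{i,\alpha}(s)-s\big).$$
By (1), $\mathcal L_\infty(v,T)=\mathcal L_\infty(v)-2\tau\varepsilon_T\ge-\tau(E+2\varepsilon_T)$. Therefore
$$\mathbb E(\omega_1-1)^2+\int(\omega_2-1)^2d\nu\le\frac2\alpha\big(\mathcal L_\alpha(v,T)-\mathcal L_\infty(v,T)\big)\le\frac{2\tau(E+2\varepsilon_T)}\alpha.$$
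By Cauchy–Schwarz, $\mathbb E|\omega_1-1|+\int|\omega_2-1|\,d\nu\le2\sqrt{\tau(E+2\varepsilon_T)/\alpha}$. This gives the claim. ∎

### A.3 Proof of Theorem 3.2

(a) Normalize $\psi$ and put $U=\langle X,Y\rangle-\psi^*(X)$. The variable $\psi(Y)-U$ is non-negative with mean $\varepsilon_T$. By the triangle inequality,
$$\mathsf d(F_\rho,F_\nu)\le\mathsf d(F_\rho,U)+\mathsf d(U,\psi(Y))+\mathsf d(\psi(Y),\psi(Y_\nu))+\mathsf d(\psi(Y_\nu),F_\nu).$$
The four terms are at most $\Delta$, $\varepsilon_T$, $\varepsilon_v$ and $0$, by Lemma A.2, (4), (5) and Lemma A.1 respectively.

(b) Take $\psi_\rho$ and $\psi_\nu$ from (OT) with $\delta=D/2$. Set
$$Y=G_\rho(X),\qquad Y_\nu=G_\nu(X),\qquad \psi=\min(\psi_\rho,\psi_\nu,W).$$
The constant score $W$ is also normalized. Hence $0\le\psi\le W$, and $\psi^*$ is the maximum of three centered conjugates $\varphi_1,\varphi_2,\varphi_3$. From
$$\varphi_1\le\psi^*\le\varphi_1+(\varphi_2-\varphi_1)_++(\varphi_3-\varphi_1)_+$$
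and (G1), the number $m=\mathbb E\psi^*(X)$ lies in $[0,D]$. Consequently,
$$\varepsilon_T=m+\int\psi\,d\rho-\mathrm{Cor}(\rho)\le D+\delta.$$

The score $\psi+m$ is normalized, so (4) and Lemma A.1 give $\mathsf d(\psi(Y),F_\rho)\le m$.

Next put $U=\langle X,Y_\nu\rangle-\psi_\nu^*(X)$. Then $\mathbb E(\psi(Y_\nu)-U)_+\le\mathbb E(\psi_\nu(Y_\nu)-U)\le\delta$. Lemma A.2 and (4) give $\mathsf d(F_\nu,\psi(Y_\nu))\le\Delta+\delta$.

By the equality case of (5),
$$\varepsilon_v\le D+\mathrm{Col}(\rho\,|\,\nu)+\Delta+\delta.$$
The two errors sum to at most $\mathrm{Col}(\rho\,|\,\nu)+\Delta+3D$, and $D\le\Delta$. ∎

### A.4 Proof of Corollary 3.3

Put $b=D(\kappa\sqrt\ell+C_0)$. By (G3), every nonempty $A\subset\mathcal Y$ satisfies
$$D\sqrt{\log|A|}-b\le w(A)\le D\sqrt{\log|A|}.$$
Order the points by decreasing $\lambda$-mass. Let $J_\lambda$ be the rank of a sample from $\lambda$, and put $U_\lambda=D\sqrt{\log J_\lambda}\in[0,D\sqrt\ell]$. The width bounds give $\mathbb P(U_\rho\le t)\le F_\rho(t)$ and $F_\nu(t)\le\mathbb P(U_\nu\le t+b)$. Since $F_\rho=F_\nu=1$ beyond $W$,
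$$\mathbb EU_\nu^2-\mathbb EU_\rho^2=\int_0^{D\sqrt\ell}2t\,[\mathbb P(U_\rho\le t)-\mathbb P(U_\nu\le t)]\,dt\le2D\sqrt\ell\,\big(\mathrm{Col}(\rho\,|\,\nu)+b\big).$$

The point of rank $j$ has mass at most $1/j$, so $H(\rho)\ge\mathbb E\log J_\rho$. Gibbs' inequality with weights proportional to $1/j$ gives $H(\nu)\le\mathbb E\log J_\nu+\log(1+\ell)$. Hence
$$H(\nu)-H(\rho)\le2\kappa\ell+2\sqrt\ell\,\big(\mathrm{Col}(\rho\,|\,\nu)/D+C_0\big)+\log(1+\ell).$$
Conclude with Theorem 3.2(a), $\log(1+\ell)\le\sqrt\ell$ and $\Delta\ge D$. ∎

### A.5 Proof of Theorem 3.4

Normalize $\psi$. Put $c_1=c_0/8$ and $t=c_1\sigma\sqrt{\log N}$. For $r=0$, let $\varphi_a=u(\cdot,a)$. Since $\varphi_a\le\psi^*$, we have $-\mathbb E\varphi_a\ge0$ and $\psi^{[r]}\ge0$. A maximal $\sigma$-separated subset of $\mathcal Y$ has at least $N$ points, so $t\le W$ by (G3).

*Data samples have large scores.* We claim that $\nu(\psi^{[r]}<t)\le N^{-1/2}$. Otherwise, a maximal $\sigma$-separated subset $y_1,\dots,y_n$ of $\{\psi^{[r]}<t\}$ has $n>\sqrt N$.

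Since $t\le W$, the definition of $\psi^{[r]}$ provides points $a_i$ with $\|a_i-y_i\|\le2r$ and $\mathbb E\varphi_{a_i}>-t$. These points are $\sigma/2$-separated. Write
$$\varphi_{a_i}(x)=\langle x,a_i\rangle+\mathbb E\varphi_{a_i}+\zeta_i(x),$$
where $\zeta_i$ is centered and $r$-Lipschitz. Combining (G3) with (G1), as in Talagrand's proof of the majorizing measure theorem,
$$0=\mathbb E\psi^*(X)\ge\mathbb E\max_i\varphi_{a_i}(X)\ge\Big(\frac{c_0\sigma}2-\sqrt2\,r\Big)\sqrt{\log n}-t\ge\frac{c_0\sigma}{4\sqrt2}\sqrt{\log N}-t>0.$$
This contradiction proves the claim.

*Generated samples in $A$ have small scores.* Let $b_1,\dots,b_M$ be the centers of the balls. The functions $\xi_i=\varphi_{b_i}-\mathbb E\varphi_{b_i}-\psi^*$ are centered and $D$-Lipschitz. If $\|Y-b_i\|\le r$, then $\varphi_{b_i}(X)\ge u(X,Y)$, and so
$$\psi^{[r]}(Y)\le-\mathbb E\varphi_{b_i}\le\xi_i(X)+\psi^*(X)-u(X,Y).$$
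Applying (G1) to $0,\xi_1,\dots,\xi_M$ gives
$$\mathbb E\big[\psi^{[r]}(Y)\mathbf 1_{Y\in A}\big]\le D\sqrt{2\log(M+1)}+\varepsilon_T.$$

*Comparison.* The function $\eta(s)=\min(s_+,t)$ belongs to $\mathcal H$. Therefore
$$\mathrm{Cal}(\psi^{[r]})\ge t(1-N^{-1/2})-t(1-\rho(A))-D\sqrt{2\log(M+1)}-\varepsilon_T.$$
Rearranging proves the theorem. ∎

### A.6 Proof of Theorem 3.5

Put $V=u(X,Y)-\langle X,y_0\rangle$, and shift $\psi$ so that $\mathbb EV=0$. We first show that $V$ is concentrated, by a discrete version of the rotation argument of Maurey and Pisier (Pisier, 1986).

Let $\theta=\pi/(2k)$. For $0\le j\le k$, set
$$X_j=X\cos j\theta+X'\sin j\theta,\qquad X_j'=-X\sin j\theta+X'\cos j\theta.$$
With independent noises $Z_j$, let $Y_j=T(X_j,Z_j)$ and $V_j=u(X_j,Y_j)-\langle X_j,y_0\rangle$. Then
$$V_j-V_{j+1}=\big[u(X_{j+1},Y_j)-u(X_{j+1},Y_{j+1})\big]+(1-\cos\theta)\langle X_j,Y_j-y_0\rangle-\sin\theta\,\langle X_j',Y_j-y_0\rangle.$$
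We bound the expected positive part of each term.

- The first equals $\mathrm{gain}(T^{(k)})$, because $X_j$ and $X_{j+1}$ have correlation $\cos\theta$.
- The second is at most $\theta^2W/2$, because $\langle X_j,Y_j-y_0\rangle_+\le\max_{y\in\mathcal Y}\langle X_j,y-y_0\rangle$.
- The third is at most $\theta D/\sqrt{2\pi}$, because $X_j'$ is independent of $Y_j$.

The variables $V_0$ and $V_k$ are independent copies of $V$. By Jensen's inequality and summation over $j$,
$$\mathbb E(-V)_+=\mathbb EV_+\le\mathbb E(V_0-V_k)_+\le k\,\mathrm{gain}(T^{(k)})+\frac{\pi^2W}{8k}+D\sqrt{\pi/8}=:\omega.$$

Now let $Y_\nu=G(X,Z')$, $U=\langle X,Y-y_0\rangle$ and $U_G=\langle X,Y_\nu-y_0\rangle$. We have
$$\psi(Y)-U=-V,\qquad U_G-\psi(Y_\nu)=V+u(X,Y_\nu)-u(X,Y).$$
Apply the triangle inequality along $F_\rho,\ U,\ \psi(Y),\ \psi(Y_\nu),\ U_G$. Lemma A.2 with $\varphi(x)=\langle x,y_0\rangle$, together with (4) and (5), gives
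$$\mathsf d(F_\rho,F_G)\le\Delta+\omega+\varepsilon_v+\omega+\mathrm{gain}(G).$$

If $G=G_\nu$, take $\psi_\nu$ from (OT). Then
$$\mathbb E(\psi_\nu(Y_\nu)-U_G)_+\le\delta+\mathbb E\big(\langle X,y_0\rangle-\psi_\nu^*(X)\big)_+\le\delta+D/2.$$
By (4) and Lemma A.1, letting $\delta\to0$ gives $\mathsf d(F_G,F_\nu)\le D/2$. Both assertions now follow from $\pi^2/4\le3$ and $\sqrt{\pi/2}+1/2\le2$. ∎

**Proof of (3).** Let $p_i$ be the conditional probability that bit $i$ equals $+1$, and let $q_i$ be its standard normal quantile. Set $G_i=\mathrm{sign}(X_i+q_i)$. By concavity of the Gaussian isoperimetric profile,
$$\mathbb E[X_iG_i\mid X_{<i}]=\sqrt{2/\pi}\,e^{-q_i^2/2}\ge\min(p_i,1-p_i)\ge b.$$
Thus $U_G\ge bd+S$, where $S$ is a sum of $d$ martingale differences of variance at most $4$. It follows that
$$\int_0^{bd}F_G\,dt\le\mathbb E(-S)_+\le\sqrt d.$$
Also $bd\le W$, and $w(A)\le\sqrt{2d\log|A|}\le bd/2$. Hence
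$$\rho(A)\,\frac{bd}2\le\int_{bd/2}^{bd}F_\rho\,dt\le\mathcal E+\sqrt d.$$
This is (3). ∎

### A.7 Proof of Theorem 3.6

Since $\varepsilon_T=0$, we have $Y=\nabla\psi^*(X)$ almost surely. Let $Y_\nu=G_\nu(X)$, so that $\mathrm{Gap}(v)=\mathbb E[\psi^*(X)-u(X,Y_\nu)]$. If the gap is zero, then $Y_\nu=Y$ and we take $\nu'=\nu$. Otherwise, put
$$t=2\,\mathrm{Gap}(v)/\sigma^2,\qquad \tilde X=X+tY_\nu.$$

Write $G_\nu=\nabla\phi$ with $\phi$ convex, and let $P$ be the proximal map of $t\phi$. It is 1-Lipschitz, and $P(\tilde X)=X$ almost surely. Let $\gamma$ be the Gaussian density. For every Borel set $A$, the area formula gives
$$\mathbb P(\tilde X\in A)\le\int_{P(A)}\gamma\le\int_A\gamma\circ P.$$
So $\tilde X$ has a density bounded by $\gamma\circ P$, and
$$\mathrm{KL}(\mathrm{Law}(\tilde X)\,\|\,\mu)\le\mathbb E\log\frac{\gamma(X)}{\gamma(\tilde X)}=t\,\mathrm{Cor}(\nu)+\frac{t^2R^2}2.$$
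Let $\nu'$ be the law of $Y'=\nabla\psi^*(\tilde X)$. Data processing gives the stated bound on $\mathrm{KL}(\nu'\,\|\,\rho)$.

Almost surely $u(\tilde X,Y')\ge u(\tilde X,Y_\nu)$. Since both points lie on the sphere,
$$\frac t2\|Y'-Y_\nu\|^2=t\langle Y_\nu,Y_\nu-Y'\rangle\le u(X,Y')-u(X,Y_\nu)\le\psi^*(X)-u(X,Y_\nu).$$
Taking expectations gives $\mathcal W_2^2(\nu',\nu)\le\sigma^2$.

Finally, weak duality gives
$$\mathrm{Cor}(\rho)\le\mathbb E\psi^*(X)+\int\psi\,d\rho=\mathbb E\langle X,Y\rangle\le\mathrm{Cor}(\rho).$$
Hence $\mathrm{Gap}(v)=\mathrm{Cor}(\rho)-\mathrm{Cor}(\nu)+\int\psi\,d(\nu-\rho)$. ∎

### A.8 Proof of Theorem 4.1

The first step of the next lemma is a stability estimate for a perturbed leader. Such estimates are known in online learning (Agarwal et al., 2019; Suggala & Netrapalli, 2020), including with the Gaussian width as the constant (E. Hazan, Chapter 14). We include a proof of the form that we need.

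**Lemma A.3.** *For every pair $(T,v)$, every $L$-Lipschitz $h$ and every $s>0$,*
$$\mathcal L_\alpha(v+sh)\le\mathcal L_\alpha(v)-s\,\mathrm{Adv}_\alpha(h)+s^2\Big(\frac{\|h\|_\infty^2}\alpha+\frac{L^2W}\tau\Big)+8\tau\varepsilon_T.$$

*Proof.* Let $\Phi(a)=\mathbb E\max_y[u(X,y)+ah(y)]$, and let $\xi$ be an independent standard Gaussian. By (G2),
$$\mathbb E\Phi(a+b\xi)\le\mathbb E\max_y\Big[\sqrt{1+b^2L^2}\,\langle X,y\rangle-\psi(y)+ah(y)\Big]\le\Phi(a)+\frac{b^2L^2W}2.$$
The outer inequality persists after mollifying the Lipschitz function $\Phi$. Letting $b\to0$ shows that every mollification has second derivative at most $L^2W$. Hence $\Phi(a)+\Phi(-a)-2\Phi(0)\le L^2Wa^2$.

Put $A_s=-(v+sh)^c(X)$, $Q=v(Y)-c(X,Y)$ and $I_s=A_s-Q-sh(Y)\ge0$. Since $\mathbb EA_s=2\tau\Phi(s/2\tau)-\tau d$,
$$\mathbb EI_s\le\mathbb E(I_s+I_{-s})=\mathbb E(A_s+A_{-s}-2A_0)+2\,\mathbb E(A_0-Q)\le\frac{L^2Ws^2}{2\tau}+4\tau\varepsilon_T.$$
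The bounds on $g_i'$ and $g_i''$, together with $Q\le A_0$, give
$$g_{1,\alpha}(A_s)\le g_{1,\alpha}(Q+sh(Y))+2I_s\le g_{1,\alpha}(A_0)+s\omega_1h(Y)+\frac{s^2\|h\|_\infty^2}{2\alpha}+2I_s,$$
$$g_{2,\alpha}(-v-sh)\le g_{2,\alpha}(-v)-s\omega_2h+\frac{s^2\|h\|_\infty^2}{2\alpha}.$$
Integrate the two inequalities and add them. ∎

*Proof of Theorem 4.1.* Call a round *accurate* if $|\widehat{\mathrm{Adv}}(h)-\mathrm{Adv}_{\alpha_k}(h)|\le\varepsilon/4$ for all its tests $h$.

*Descent.* We show by induction that, while all rounds are accurate, $\psi_k$ is $L$-Lipschitz and each update lowers $\mathcal L_{\alpha_k}(v_k)$ by at least $\tau\beta\varepsilon/2$.

Initially $\psi_0=\|y\|^2/2$ is $R$-Lipschitz on $\mathcal Y$, and $\mathcal L_{\alpha_0}(0)\le0$. Increasing $\alpha$ does not increase the loss. By (1) and the induction hypothesis, at most $K$ updates have occurred before the current round.

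An update replaces $\psi$ by $\psi-\beta h$. If $h\in\mathcal F$, the Lipschitz constant grows by at most $\beta$. If $h=\eta(\psi)$, it does not grow, because $\beta\le1$ and so $a\mapsto a-\beta\eta(a)$ is 1-Lipschitz. Therefore $\mathrm{Lip}(\psi_k)\le R+\beta K\le L$.

All current tests are thus $L$-Lipschitz and bounded by $B$. In an accurate round, the selected test has $\mathrm{Adv}_{\alpha_k}(h)\ge\varepsilon/2$. Apply Lemma A.3 with $s=2\tau\beta$, using $\alpha_k\ge\tau$. The loss decreases by at least
$$\frac{s\varepsilon}2-\frac{s^2(B^2+L^2B)}\tau-\frac{8\tau\beta\varepsilon}{32}=s\varepsilon\Big(\frac12-\frac18-\frac18\Big)=\frac{\tau\beta\varepsilon}2.$$
This completes the induction. An accurate run makes at most $K$ updates, so it stops within $k_*+K+1$ rounds.

*Sampling.* Condition on an accurate past and on $T_k$. The range of $\psi_k$ lies in an interval of length $LD$. Rounding 1-Lipschitz functions on a grid shows that $\{\eta\circ\psi_k:\eta\in\mathcal H\}$ has an $\varepsilon/64$-net of logarithmic size at most $CLB/\varepsilon$.

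The weights lie in $[0,2]$. Replacing a test by its nearest net point therefore changes $\widehat{\mathrm{Adv}}-\mathrm{Adv}_{\alpha_k}$ by at most $\varepsilon/8$. We may take all net points bounded by $B$. For each of them, $\widehat{\mathrm{Adv}}$ is an average of $n$ independent variables in $[-4B,4B]$. By Hoeffding's inequality and a union bound, the round is inaccurate with probability at most $\delta/(k_*+K+1)$. The whole run is thus accurate with probability at least $1-\delta$.

*Output.* At termination, every test has $\mathrm{Adv}_{\alpha_k}(h)\le\varepsilon$. Also $\varepsilon_T\le\varepsilon$ and $\mathcal L_{\alpha_k}(v_k,T_k)\le\mathcal L_{\alpha_k}(v_k)\le0$. Since $k\ge k_*$, Lemma 3.1 gives $\int h\,d(\nu-\rho)\le2\varepsilon$ for every test. This proves $\varepsilon_v\le2\varepsilon$ and, by symmetry of $\mathcal F$, the bound on $\mathcal F$. Theorem 3.2(a) gives the bound on $\mathrm{Col}$. ∎

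**Localized calibration.** The proof also applies when $\mathcal F$ depends on the current potential, provided its covering number is bounded uniformly. For $0<r\le D$, add the tests $\pm\frac rW\,\eta(\psi_k^{[r]})$ with $\eta\in\mathcal H$. Since $\psi_k^{[r]}$ is $W/r$-Lipschitz, these tests are 1-Lipschitz and bounded by $D$, and their logarithmic covering number is $O(D/\varepsilon)$. The output then also satisfies $\mathrm{Cal}(\psi^{[r]})\le2\varepsilon W/r$. This variant needs an additional oracle to evaluate the localized scores.
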